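# Global Convergence of Training for Densely Connected Deep Neural Networks in the Deep-Layer Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Densely connected deep neural networks become nonlinear Volterra integral equations as their depth grows, and the minimizers of their regularized learning problems are known to converge along subsequences. This does not say whether a training algorithm finds a minimizer. We prove that training succeeds in the dense non-local (DNL) framework, which contains DenseNets and dense attention networks. The width is fixed, all layers are trained, and the hidden features move by an amount that does not vanish with the depth. For smooth convex losses and arbitrary data with bounded inputs, gradient flow with a gated readout and Adam with an ordinary linear readout both approach the Bayes risk, in a training time independent of the depth. We need no regularization, no injected noise, no small initial loss and no hypothesis that the parameters converge. For bounded activations, gradient descent has the same guarantee, and the gradient flows converge to the training flow of an integral equation, whose risk tends to the global infimum. The proofs rest on the triangular structure of dense connectivity, which protects a block of early layers at every training time.

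## 1 Introduction

In a densely connected network, each layer reads the states of all earlier layers. DenseNet [1] made this design popular, largely because such networks are easy to train at great depth. Explaining this is a mathematical problem, since the training objective is non-convex and its dimension grows with the depth.

Deep-layer limits are a natural setting for the question. Residual networks lead to ordinary differential equations [2, 3], and their regularized learning problems Γ-converge [4]. Huang, Su, Tai and Wu [5] showed that dense connectivity leads to Volterra integral equations instead. In their DNL framework, with a Sobolev penalty across layers, they proved convergence of optimal values and subsequential convergence of minimizers. They read this as evidence that very deep dense networks can be trained stably, and left training algorithms and loss landscapes for future work.

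Global convergence of training is well understood in the lazy regime, where a network stays close to its linearization [6, 7]. That theory covers some deep narrow networks [8], and the initial tangent kernel of DenseNets is studied in [9]. Much less is known when the features move. The basic mean-field theorem [10] and its refinements [11, 12] assume that the flow, or its velocity potential, converges, and then identify the limit. Results for multilayer and residual networks [13, 14] make similar assumptions. Other results at infinite depth need a width that grows with the sample size or a small initial loss [15, 16, 17], or describe a finite training horizon [18]. For transformers, the gap between local and global convergence at large depth is named as a central open question in [19].

Such hypotheses can be removed by adding noise [20], by freezing the output weights and requiring linearly independent inputs [21], or by making the hidden weights of a shallow model sufficiently slow [22]. For Adam [23], recent work gives convergence to equilibria in a mean-field model [24] and global convergence for two-layer networks [25].

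In this work we prove global convergence for densely connected networks of fixed width. *The key fact is that the first $N$ layers of a dense network form a dense network themselves, with smaller fan-in, so that training cannot disturb all scales $N$ at once.* Our contributions are as follows.

1. Gradient flow, with one learning rate for all parameters and a gated readout, approaches the Bayes risk at a rate independent of the depth (Theorem 1). For bounded activations, so do gradient descent and the training flow of the limiting integral equation (Theorems 1 and 2).
2. Mini-batch Adam approaches the Bayes risk without a gate. The number of steps and the batch size are independent of the depth (Theorem 3).
3. On a finite sample with arbitrary labels, one fixed depth suffices for arbitrarily small loss (Theorem 4). This includes networks whose output is the last state, as in [5].

None of these dynamics is lazy (Section 5).

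The closest earlier argument is Chizat's [22], which treats multiplicatively trained output weights as a mirror flow over slowly moving features; see also [26]. Here the slowness is derived from the architecture, and most layers are not slow. We also use a selection argument in the spirit of Pliss's lemma [27], and the known proximity of small-step Adam to sign descent [28].

Section 2 defines the networks and algorithms. Section 3 gives the limit model and the main results, which are proved in Section 4. Section 5 treats feature learning, and Section 6 discusses the scope of the results.

## 2 The DNL framework and its training algorithms

We write $|\cdot|$ for Euclidean and Frobenius norms, $|\cdot|_1$ and $|\cdot|_\infty$ for entrywise norms, and $\odot$ for the entrywise product. Scalar functions act entrywise.

Fix the width $n$ and the output dimension $q$. Let $L$ be the number of layers and $\tau=1/L$. For an input $d\in\mathbb R^n$ and $1\le l\le L$, set
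$$
\begin{aligned}
z^l&=U^l\mathcal A(T^l;d)+a^l+\sum_{1\le k<l}\big[W^{l,k}\mathcal A(T^l;x^k)+c^{l,k}\big],\\
x^l&=V^l\phi(z^l)+b^l,\qquad f_\Theta(d)=\sum_{l=1}^LB^lx^l .
\end{aligned}\tag{1}
$$
Here $U^l,V^l,W^{l,k}\in\mathbb R^{n\times n}$, $a^l,b^l,c^{l,k}\in\mathbb R^n$, $T^l\in(\mathbb R^{n\times n})^3$ and $B^l\in\mathbb R^{q\times n}$. The two main choices of $\mathcal A$ are
$$
\mathcal A(T;z)=T_3z\quad\text{(DenseNet)},\qquad
\mathcal A(T;z)=\operatorname{softmax}\big(T_1z(T_2z)^\top/\sqrt n\big)T_3z\quad\text{(attention)}.
$$
These are the layers of [5], with the step size absorbed into $W$ and $c$. As in DenseNet, the output is read linearly from the concatenated states.

We call $\omega^l=(T^l,U^l,a^l,V^l,b^l)$ the *local parameter* of layer $l$, and $(\omega,W,c)$ the *hidden parameters*. For $\Theta=(\omega,W,c,B)$ we use the norm
$$
\|\Theta\|_L=\max_{l,k}\big\{|\omega^l|,\ L|W^{l,k}|,\ L|c^{l,k}|,\ L|B^l|\big\}.
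$$

Let $\rho$ be the law of an input–label pair $(d,g)$. It may be an empirical measure. Let $\|\cdot\|$ be the $L^2(\rho)$ norm on functions of the input. Given a loss $\ell$, define
$$
\mathcal R(f)=\mathbb E_\rho\,\ell(f(d),g),\qquad \mathcal E(f)=\mathcal R(f)-\inf_{L^2}\mathcal R,\qquad \mathfrak L(\Theta)=\mathcal R(f_\Theta).
$$
The infimum is the Bayes risk, and $\mathcal E$ is the excess risk.

Training starts from $\omega^l=\omega_l$, where $\omega_1,\omega_2,\dots$ are independent with a common law $\pi$ of compact support $\Omega$. The other initial values are arbitrary subject to
$$
|W^{l,k}|,\ |c^{l,k}|,\ |B^l|\le C_0\tau
$$
for a fixed $C_0$. This is the scaling of [5].

**Definition 1** (Gated gradient flow and gradient descent). Write $B^l=P^l\odot Q^l$. Initialize $P^l=\sqrt\tau\sinh H^l$ and $Q^l=\sqrt\tau\cosh H^l$, where $\frac\tau2\sinh 2H^l$ is the initial $B^l$. In the variables $\Theta=(\omega,W,c,P,Q)$, consider
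$$
\dot\Theta(s)=-\nabla\mathfrak L(\Theta(s))\qquad\text{and}\qquad \Theta_{j+1}=\Theta_j-\eta\nabla\mathfrak L(\Theta_j).
$$
In $\|\Theta\|_L$, the term $L|B^l|$ is then replaced by $\sqrt L|P^l|$ and $\sqrt L|Q^l|$.

For $q=1$ the gate $Q$ is a trainable gain for each channel, like the one in the normalization layer that precedes the classifier of a DenseNet.

**Definition 2** (Adam). Here $B$ is trained directly. Fix $\beta_1\ge0$ and $\beta_2$ with $\beta_1^2<\beta_2<1$, a step $\eta\in(0,1]$, and $\varepsilon\in(0,\eta\tau]$. Let $h_j$ be the gradient at $\Theta_j$ of the mean loss over $M_b$ fresh independent samples from $\rho$. The value $M_b=\infty$ means the exact gradient. For each scalar coordinate $i$,
$$
\Theta_{j+1,i}=\Theta_{j,i}-\eta\tau\lambda_iu_{j,i},\qquad
u_{j,i}=\frac{\sum_{k=0}^jp^{(1)}_{j,k}h_{k,i}}{\big(\sum_{k=0}^jp^{(2)}_{j,k}h_{k,i}^2\big)^{1/2}+\varepsilon},\qquad
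p^{(\iota)}_{j,k}=\frac{(1-\beta_\iota)\beta_\iota^{j-k}}{1-\beta_\iota^{j+1}} .
$$
Standard Adam has $\lambda_i=1$. On the local parameter of layer $l$ we allow any fixed $\lambda_i\in[1,l]$, so that these parameters may also move by order one.

For both algorithms, step $j$ corresponds to the training time $s_j=j\eta$. We put $j_S=\lceil S/\eta\rceil$.

## 3 Deep-layer limit of training: modeling and main convergence results

### 3.1 The training flow of the continuous-time DNL framework

Since the layers are initialized independently, a layer of the limit model is labeled by its depth and by its initial local parameter, as in [18]. Let $\xi=(t,\omega)\in[0,1]\times\Omega$ with $\omega=(T,U,a,V,b)$, and let $\nu=dt\otimes\pi$. The counterpart of (1) is
$$
\begin{aligned}
\mathbf z(\xi)&=U\mathcal A(T;d)+a+\int_{t'<t}\big[\mathbf W(\xi,\xi')\mathcal A(T;\mathbf x(\xi'))+\mathbf c(\xi,\xi')\big]\,d\nu(\xi'),\\
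\mathbf x(\xi)&=V\phi(\mathbf z(\xi))+b,\qquad \mathbf f(d)=\int(\mathbf P\odot\mathbf Q)\,\mathbf x\,d\nu .
\end{aligned}\tag{2}
$$
This is the integral equation of [5] with an additional average over $\omega$. With $\mathbf J(\xi)=V\operatorname{diag}\phi'(\mathbf z(\xi))$, the adjoint state solves
$$
\mathbf y(\xi)=(\mathbf P\odot\mathbf Q)(\xi)+\int_{t'>t}\mathbf y(\xi')\mathbf J(\xi')\mathbf W(\xi',\xi)\,\partial_z\mathcal A(T';\mathbf x(\xi))\,d\nu(\xi').\tag{3}
$$
Put $\mathbf r=\nabla\ell(\mathbf f(d),g)$ and $\mathbf G(\xi)=\mathbb E_\rho[\mathbf r\,\mathbf x(\xi)^\top]$. The training flow is
$$
\begin{aligned}
\partial_s\mathbf W(\xi,\xi')&=-\mathbb E_\rho\big[(\mathbf y\mathbf J)(\xi)^\top\mathbf r\,\mathcal A(T;\mathbf x(\xi'))^\top\big],&\partial_s\mathbf P&=-\mathbf G\odot\mathbf Q,\\
\partial_s\mathbf c(\xi,\xi')&=-\mathbb E_\rho\big[(\mathbf y\mathbf J)(\xi)^\top\mathbf r\big],&\partial_s\mathbf Q&=-\mathbf G\odot\mathbf P.
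\end{aligned}\tag{4}
$$

### 3.2 Main convergence results

Let $\psi(\omega;d)=V\phi(U\mathcal A(T;d)+a)+b$ be the state of a layer whose dense weights vanish. We make the following assumptions throughout.

- **(A1)** $\phi$ is Lipschitz and has a locally Lipschitz derivative.
- **(A2)** $\mathcal A$ has a locally Lipschitz derivative, and $|\mathcal A(T;z)|\le C(1+|T|)^p(1+|z|)$ for some $C,p\ge0$.
- **(A3)** The inputs lie in a fixed closed ball. The function $\ell(\cdot,g)$ is nonnegative and convex with $L_\ell$-Lipschitz gradient, and $\mathcal R(0)<\infty$.
- **(A4)** If a scalar function $h\in L^2$ satisfies $\mathbb E_\rho[h(d)\psi(\omega;d)]=0$ for all $\omega\in\Omega$, then $h=0$.

**Remark 1.** Both choices of $\mathcal A$ above satisfy (A2). Cross-entropy satisfies (A3), and so does the square loss when the labels are square integrable.

For either $\mathcal A$, (A4) holds for every $\rho$ with bounded inputs if $\Omega$ contains a neighborhood of $0$ and $\phi$ is real analytic and not a polynomial. Examples are tanh, softplus and GELU. Indeed, take $T_1=0$ and $b=0$, and let $U,V$ be small multiples of the identity. The first coordinate of $\psi$ is then a nonzero multiple of $\phi(u\cdot d+a_1)$, where $(u,a_1)$ fills a neighborhood of $0$. By analyticity, $h$ is orthogonal to these functions for all $(u,a_1)$. Their span is dense in the continuous functions on any compact set [29], so $h=0$.

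For bounded measurable $\mu:\Omega\to\mathbb R^{q\times n}$, put $f_\mu=\int\mu(\omega)\psi(\omega;\cdot)\,d\pi$ and $m_\mu=\max(1,\sup|\mu|)$. We express rates through
$$
\Phi(u)=\inf_\mu\big\{\mathcal E(f_\mu)+u\,m_\mu^2\big\}.
$$
By (A4) the functions $f_\mu$ are dense in $L^2$. Hence **$\Phi(u)\to0$ as $u\to0$**. If some $f_\mu$ attains the Bayes risk, then $\Phi(u)=O(u)$.

Constants $C$ depend only on $n,q,\phi,\mathcal A,\ell,\rho,\pi,C_0,\beta_1,\beta_2$, and may change from line to line. Constants $C_S$ also depend, monotonically, on the training horizon $S$. No constant depends on $L,\eta,\varepsilon$ or $M_b$.

**Theorem 1** (Global convergence of gradient flow and gradient descent). *Let $S\ge2$ and $L\ge e^S$. With probability at least $1-CL^{-1/4}$, the gated gradient flow satisfies*
$$
\mathcal E(f_{\Theta(s)})\le C\,\Phi\big((\log S)^{-1/2}\big)\qquad\text{for all }s\ge S.
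$$
*If $\phi$ is bounded and $\eta\le1/C_S$, then on the same event gradient descent satisfies*
$$
\mathcal E(f_{\Theta_{j_S}})\le C\,\Phi\big((\log S)^{-1/2}\big)+C_S\eta .
$$

**Theorem 2** (Deep-layer limit of training). *Let $\phi$ be bounded. Suppose that initially*
$$
(W^{l,k},c^{l,k},B^l)=\tau\big(\mathbf W_0(l\tau,k\tau),\mathbf c_0(l\tau,k\tau),\mathbf B_0(l\tau)\big)
$$
*for continuous $\mathbf W_0,\mathbf c_0,\mathbf B_0$, and let $\sinh2\mathbf H_0=2\mathbf B_0$. Then (4) has a unique continuous solution for all $s\ge0$ that starts from $(\mathbf W_0,\mathbf c_0,\sinh\mathbf H_0,\cosh\mathbf H_0)$.*

*Along the gated gradient flow, the quantities $LW^{l,k}$, $Lc^{l,k}$, $\sqrt LP^l$, $\sqrt LQ^l$ and $x^l$ differ from the values of this solution at the points $\xi_l=(l\tau,\omega_l)$ by $o(1)$ in probability as $L\to\infty$. This holds uniformly in $l,k,d$ and in bounded $s$. The output $\mathbf f_s$ of the limit model satisfies, for $s\ge2$,*
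$$
\mathcal E(\mathbf f_s)\le C\,\Phi\big((\log s)^{-1/2}\big),
$$
*so its risk tends to the Bayes risk.*

**Theorem 3** (Global convergence of Adam). *For $S\ge2$ and $L\ge S^2$, Adam satisfies*
$$
\mathbb E\,\mathcal E(f_{\Theta_{j_S}})\le C\,\Phi(1/\log S)+C_S\big(\eta+M_b^{-1/2}\big).
$$

Thus, given an accuracy, one chooses $S$, then $\eta$ and $M_b$, and these choices work for all large depths. On a finite sample, the depth need not grow with the accuracy either.

**Theorem 4** (Finite training sets). *Let $\rho$ be uniform on $M$ samples with distinct inputs and arbitrary labels. There are $L_0$ and $S$ such that, for each $L\ge L_0$, the following statements hold with probability at least $1-CL^{-1/4}$.*

*(i) For the cross-entropy loss, the gated gradient flow satisfies $\mathfrak L(\Theta(s))\le C/(1+s)$ for all $s\ge0$.*

*(ii) For the square loss and every $\eta\in(0,1]$, Adam with exact gradients satisfies $\mathfrak L(\Theta_{j_S})\le C\eta^2$.*

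*(iii) Statement (ii) also holds for the DenseNet with output $x^L$ and no readout, provided that $\inf\phi'>0$ and that the last layer has $\lambda_i=1$ and starts with $V^L=T_3^L=I$.*

These results do not follow from descent alone. At every depth, any parameter with $V^l=0$, $b^l=0$ and $B^l=0$ for all $l$ is a critical point of $\mathfrak L$ with output zero.

## 4 Proof details

We begin with regularity estimates that are uniform in the depth. Give a scalar coordinate $i$ the weight $w_i=\tau$ if it is hidden, and $w_i=1$ if it is an entry of $B$. Counting coordinates gives
$$
\sum_iw_i\le\sum_i\lambda_iw_i\le CL.\tag{5}
$$

**Lemma 5** (Regularity). *On each ball $\|\Theta\|_L\le\varrho$, the maps $x^l$, $f_\Theta(d)$, $w_i^{-1}\partial_if_\Theta(d)$, $\mathfrak L$ and $w_i^{-1}\partial_i\mathfrak L$ are bounded and Lipschitz for $\|\cdot\|_L$. Moreover, $\mathbb E_\rho|\partial_i\ell(f_\Theta(d),g)|^2\le C_\varrho w_i^2$. The constants depend on $\varrho$ but not on $L,l,i,d$.*

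*Proof.* By (A1) and (A2), $|x^l|\le C_\varrho(1+\tau\sum_{k<l}|x^k|)$. Gronwall's inequality bounds $x^l$, and hence $z^l$. For two parameters in the ball, the local Lipschitz conditions then give
$$
|x^l-\tilde x^l|+|z^l-\tilde z^l|\le C_\varrho\Big(\|\Theta-\tilde\Theta\|_L+\tau\sum_{k<l}|x^k-\tilde x^k|\Big).
$$
So $x^l$, $z^l$ and $f_\Theta$ are Lipschitz.

Let $J^l=V^l\operatorname{diag}\phi'(z^l)$, and let $y^l$ be $L$ times the total derivative of $f_\Theta(d)$ with respect to $x^l$. The chain rule gives
$$
y^l=LB^l+\sum_{j>l}y^jJ^jW^{j,l}\,\partial_z\mathcal A(T^j;x^l).\tag{6}
$$
The same two Gronwall arguments, run backward in $l$, show that $y^l$ is bounded and Lipschitz.

For a hidden coordinate $i$ of layer $l$ we have $\partial_if_\Theta=\tau y^l\partial_ix^l$, with the earlier states held fixed. By (1), this $\partial_ix^l$ is bounded and Lipschitz. For an entry of $B^l$, the derivative $\partial_if_\Theta$ is given by an entry of $x^l$.

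Finally, (A3) gives $|\nabla\ell|^2\le2L_\ell\,\ell$. Hence $\nabla\ell(f_\Theta(d),g)$ is bounded in $L^2(\rho)$. It is also Lipschitz in $\Theta$, and the remaining claims follow. ∎

In particular, the initial loss is at most $C$. In the gated variables, $\nabla_{P^l}\mathfrak L=G^l\odot Q^l$ and $\nabla_{Q^l}\mathfrak L=G^l\odot P^l$, where
$$
G^l=\nabla_{B^l}\mathfrak L=\mathbb E_\rho\big[\nabla\ell(f_\Theta(d),g)(x^l)^\top\big].
$$
So the gated gradient is a bounded Lipschitz vector field on each $\|\cdot\|_L$-ball, uniformly in $L$. Its flow exists for all time, because
$$
\int_0^s|\dot\Theta|^2=\mathfrak L(\Theta(0))-\mathfrak L(\Theta(s))\le C.\tag{7}
$$

The bound (7) is Euclidean. The next lemma converts Euclidean information into a bound on the early states. Write
$$
\psi_l=\psi(\omega_l;d),\qquad \theta^l=\big(\omega^l-\omega_l,\ (W^{l,k},c^{l,k})_{k<l}\big).
$$

**Lemma 6** (Perturbation of the early layers). *There is a constant $K$, independent of $L$, with the following property. Suppose that $|\theta^l|\le r_l$ for all $l$, and put $\sigma_j=\sum_{l\le j}r_l^2$. Then, for every $N\le L$ and every input,*
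$$
X_N:=N+\sum_{l\le N}|x^l-\psi_l|^2\le\sum_{k=1}^N\exp\big(K(\sigma_N-\sigma_{k-1})\big).
$$

*Proof.* Fix $l$ and write $r=r_l$. Let $T_l$ be the initial value of $T^l$, and let $\bar z$ be the argument of $\phi$ in $\psi_l$. We have
$$
|\mathcal A(T^l;d)-\mathcal A(T_l;d)|\le Cr(1+r)^p,
$$
by local Lipschitz continuity if $r\le1$ and by the growth condition otherwise. Since $|\psi_k|\le C$, the Cauchy–Schwarz inequality bounds the dense sum in (1) by
$$
Cr(1+r)^p\Big(\sum_{k<l}(1+|x^k|)^2\Big)^{1/2}\le Cr(1+r)^pX_{l-1}^{1/2}.
$$
Hence $|z^l-\bar z|\le Cr(1+r)^p(1+X_{l-1})^{1/2}$. Using $|V^l|\le C(1+r)$ and (A1), we obtain
$$
|x^l-\psi_l|^2\le Cr^2(1+r)^{2p+2}(1+X_{l-1})\le(e^{Kr^2}-1)(1+X_{l-1})
$$
for a suitable $K$ independent of $r$. Therefore $X_l\le e^{Kr_l^2}(1+X_{l-1})$. Iterate this from $X_0=0$. ∎

The following proposition is the central estimate. A displacement of squared size $D^2$ can spoil only $O(D^2)$ dyadic scales of depth.

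**Proposition 7** (A quiet block of layers). *Let $\sum_lr_l^2\le D^2$ and $0<\alpha\le1/2$. There is $N\in\{0,\dots,L\}$ with*
$$
\log\frac{L+1}{N+1}\le\frac{KD^2}\alpha
$$
*such that, for every input and every $\Theta$ with $|\theta^l|\le r_l$ for all $l$,*
$$
\sum_{l\le N}|x^l-\psi_l|^2\le4\alpha N .
$$

*Proof.* Let $N$ minimize $K\sigma_j-\alpha\log(j+1)$ over $0\le j\le L$. Comparison with $j=L$ gives the first claim. The second is trivial if $N=0$. Otherwise, comparison with $j=k-1$ gives
$$
K(\sigma_N-\sigma_{k-1})\le\alpha\log\frac{N+1}k\qquad(1\le k\le N).
$$
By Lemma 6 and $\sum_{k=1}^{N+1}k^{-\alpha}\le(N+1)^{1-\alpha}/(1-\alpha)$,
$$
X_N\le\sum_{k=1}^N\Big(\frac{N+1}k\Big)^\alpha\le\frac{N+1}{1-\alpha}-1 .
$$
Thus $X_N-N\le(N+1)\alpha/(1-\alpha)\le4\alpha N$. ∎

We will compare the trained readout with one supported on such a block. Fix $\mu$, write $m=m_\mu$, and for $1\le N\le L$ set
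$$
\bar B^l=\frac{\mu(\omega_l)}N\mathbf 1_{\{l\le N\}},\qquad
\bar f_\Theta=\sum_l\bar B^lx^l,\qquad
Z_N=\frac1N\sum_{l\le N}\mu(\omega_l)\psi_l-f_\mu .
$$
The variable $Z_N$ is a mean of independent centered elements of $L^2$ of norm at most $Cm$. In particular, $\mathbb E\|Z_N\|^2\le Cm^2/N$.

Smoothness of $\ell$ gives $\mathcal E(f+h)+\mathcal E(f-h)\le2\mathcal E(f)+L_\ell\|h\|^2$. Take $f=f_\mu$ and $h=\bar f_\Theta-f_\mu$. Since $\mathcal E\ge0$, we obtain
$$
\mathcal E(\bar f_\Theta)\le2\mathcal E(f_\mu)+C\|Z_N\|^2+\frac{Cm^2}N\sum_{l\le N}\|x^l-\psi_l\|^2.\tag{8}
$$

The gate allows the flow to exploit a small block at only logarithmic cost. The potential used below is the Bregman divergence of the hyperbolic entropy [26].

**Lemma 8** (Comparison for the gated readout). *Along the gated flow, for all $s>0$ and $1\le N\le L$,*
$$
\mathcal E(f_{\Theta(s)})\le\sup_{s'\le s}\mathcal E(\bar f_{\Theta(s')})+\frac{Cm^2}s\Big(1+\log\frac LN\Big).
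$$

*Proof.* Put $H(s)=H(0)-\int_0^sG$. The equations $\dot P=-G\odot Q$ and $\dot Q=-G\odot P$ give
$$
P=\sqrt\tau\sinh H,\qquad Q=\sqrt\tau\cosh H,\qquad B=\tfrac\tau2\sinh2H.\tag{9}
$$
Define $\bar H$ by $\bar B=\frac\tau2\sinh2\bar H$. Summing over all entries $i$ of the readout, set
$$
\Psi=\sum_i\int_{\bar H_i}^{H_i}\big(\tfrac\tau2\sinh2u-\bar B_i\big)\,du\ \ge0 .
$$
The risk is convex in $B$ when the hidden parameters are fixed. Hence
$$
\dot\Psi=-\langle G,B-\bar B\rangle\le\mathcal E(\bar f_\Theta)-\mathcal E(f_\Theta).
$$
Integrating, and using that the risk is nonincreasing, we get
$$
s\,\mathcal E(f_{\Theta(s)})\le\int_0^s\mathcal E(\bar f_{\Theta(s')})\,ds'+\Psi(0).
$$

It remains to bound $\Psi(0)$. Its $i$-th term is at most $|B_i-\bar B_i|\,|H_i-\bar H_i|$. Also,
$$
|B_i-\bar B_i|=\tau\cosh(H_i+\bar H_i)\sinh|H_i-\bar H_i|\ge\tau\sinh|H_i-\bar H_i| .
$$
Therefore
$$
\Psi(0)\le|B(0)-\bar B|_1\log\big(1+2L|B(0)-\bar B|_\infty\big)\le Cm\log(1+CmL/N),
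$$
which is at most $Cm^2(1+\log(L/N))$. ∎

To discretize the flow and to pass to the limit, we need a bound in the norm $\|\cdot\|_L$.

**Lemma 9** (Bound along the flow). *If $\phi$ is bounded, the gated flow satisfies $\|\Theta(s)\|_L\le C_S$ for $s\le S+1$.*

*Proof.* By (7), $|\omega^l|\le C_S$ and $\sum_{j,l}|W^{j,l}|^2\le C_S$. Since $\phi$ is bounded, $|x^l|\le C_S$. Also $\mathbb E_\rho|\nabla\ell|^2\le2L_\ell\mathfrak L\le C$, so $|G^l|\le C_S$. By (9), the quantities $\sqrt L|P^l|$, $\sqrt L|Q^l|$ and $L|B^l|$ are at most $C_S$.

Put
$$
\bar y_l=\sup_d|y^l|,\qquad \kappa_l^2=\sum_{j>l}|W^{j,l}|^2,\qquad \Sigma_l=\sum_{j>l}\bar y_j^2 .
$$
Since $\phi'$ is bounded, (6) gives
$$
\bar y_l\le C_S\big(1+\kappa_l\Sigma_l^{1/2}\big).\tag{10}
$$
Hence $\Sigma_{l-1}\le(1+C_S\kappa_l^2)\Sigma_l+C_S$. As $\sum_l\kappa_l^2\le C_S$, this yields $\Sigma_0\le C_SL$.

Next, the gradient formula in the proof of Lemma 5 gives
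$$
|\dot W^{j,l}|+|\dot c^{j,l}|\le C_S\tau\bar y_j.\tag{11}
$$
Thus $\sum_j|\dot W^{j,l}|^2\le C_S\tau$. Since $\kappa_l(0)\le C\sqrt\tau$, we obtain $\kappa_l\le C_S\sqrt\tau$. Now (10) gives $\bar y_l\le C_S$, and (11) bounds $L|W^{j,l}|$ and $L|c^{j,l}|$. ∎

The last lemma shows that Adam behaves like sign descent, uniformly in $L$. Put $\chi=\eta+M_b^{-1/2}$.

**Lemma 10** (Descent for Adam). *We have $|u_{j,i}|\le C$, and hence $\|\Theta_j-\Theta_k\|_L\le C\eta|j-k|$. For $j<j_S$, conditionally on the initialization,*
$$
\mathbb E\big[|\partial_i\mathfrak L(\Theta_j)|-u_{j,i}\,\partial_i\mathfrak L(\Theta_j)\big]\le C_Sw_i\chi,\tag{12}
$$
$$
\mathbb E\,\mathfrak L(\Theta_{j+1})\le\mathbb E\,\mathfrak L(\Theta_j)-\eta\tau\,\mathbb E|\nabla\mathfrak L(\Theta_j)|_1+C_S\eta\chi.\tag{13}
$$

*Proof.* Both families of weights sum to one over $k$. They satisfy $p^{(1)}_{j,k}\le\beta_1^{j-k}$ and $(1-\beta_2)\beta_2^{j-k}\le p^{(2)}_{j,k}\le\beta_2^{j-k}$. Since $\beta_1^2<\beta_2$, the Cauchy–Schwarz inequality gives, for all real $v_k$,
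$$
\Big|\sum_kp^{(1)}_{j,k}v_k\Big|\le C\Big(\sum_kp^{(2)}_{j,k}v_k^2\Big)^{1/2}.\tag{14}
$$
This bounds $u_{j,i}$.

Fix $i$ and $j$. Let $h=\partial_i\mathfrak L(\Theta_j)$ and $\delta^2=\sum_kp^{(2)}_{j,k}(h_{k,i}-h)^2$. By (14), the numerator of $u_{j,i}$ is within $C\delta$ of $h$. By the triangle inequality, the denominator is within $\delta+\varepsilon$ of $|h|$. Hence
$$
\big|u_{j,i}h-|h|\big|=\big|u_{j,i}|h|-h\big|\le C(\delta+\varepsilon).
$$
Lemma 5 bounds the sampling variance and the change of the gradient between steps $k$ and $j$. It gives
$$
\mathbb E\delta^2\le C_Sw_i^2\sum_kp^{(2)}_{j,k}\big(M_b^{-1}+\eta^2(j-k)^2\big)\le C_Sw_i^2\chi^2 .
$$
As $\varepsilon\le\eta w_i$, this proves (12). Lemma 5 also gives
$$
\mathfrak L(\Theta_{j+1})-\mathfrak L(\Theta_j)\le-\eta\tau\sum_i\lambda_i\big(u_{j,i}\,\partial_i\mathfrak L(\Theta_j)-C_Sw_i\eta\big).
$$
Combining this with (12), (5) and $\lambda_i\ge1$ proves (13). ∎

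We can now prove the main results. In Theorems 1 and 3 we may assume that $S$ exceeds any fixed constant. Indeed, for bounded $S$ the risk is at most $C$, while $\Phi(u)\ge u$.

**Proof of Theorem 1.** Let $\alpha=(\log S)^{-1/2}$, and choose $\mu$ with $\mathcal E(f_\mu)+\alpha m^2\le2\Phi(\alpha)$. By the maximal inequality (A.2) of the appendix, with probability at least $1-CL^{-1/4}$,
$$
\|Z_N\|^2\le m^2L^{-1/4}\le m^2\alpha\qquad\text{for all }N\ge\sqrt L/2.\tag{15}
$$
We work on this event.

*Choice of a time.* Put $D(s)=1+C_0+\int_0^s|\dot\Theta|$. Hardy's inequality (A.1) and (7) give a constant $C_1$ with
$$
\int_1^S\frac{D(s)^2}s\,\frac{ds}s\le2(1+C_0)^2+8\int_0^\infty|\dot\Theta|^2\le C_1 .
$$
So there is $s_*\in[1,S]$ with
$$
1\le D(s_*)^2\le C_1\alpha^2s_* .\tag{16}
$$

*Choice of a block.* Let $r_l=|\theta^l(0)|+\int_0^{s_*}|\dot\theta^l|$. Then $|\theta^l(s)|\le r_l$ for all $s\le s_*$. Since $\sum_l|\theta^l(0)|^2\le C_0^2$, Minkowski's inequality gives $\sum_lr_l^2\le D(s_*)^2$. Proposition 7 and (16) provide a single $N$ such that
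$$
\log\frac{L+1}{N+1}\le KC_1\alpha s_*,\qquad \sup_{s\le s_*}\sum_{l\le N}\|x^l(s)-\psi_l\|^2\le4\alpha N .
$$
For large $S$ we have $KC_1\alpha s_*\le S/2\le\frac12\log L$. Hence $N\ge\sqrt L/2$, and (15) applies.

*Comparison.* By (8) and Lemma 8,
$$
\mathcal E(f_{\Theta(s_*)})\le2\mathcal E(f_\mu)+Cm^2\alpha+Cm^2\Big(\frac1{s_*}+\alpha\Big).
$$
By (16), $1/s_*\le C_1\alpha^2$, so the right-hand side is at most $C\Phi(\alpha)$. The risk is nonincreasing, which proves the first claim.

*Gradient descent.* Let $\phi$ be bounded. By Lemma 9, the flow stays in a $\|\cdot\|_L$-ball of radius $C_S$ up to time $S+1$. On the ball of radius $C_S+1$, the vector field and $\mathfrak L$ are bounded and Lipschitz, uniformly in $L$. The standard error bound for Euler's method gives $\|\Theta_j-\Theta(s_j)\|_L\le C_S\eta$ for $j\le j_S$ and $\eta\le1/C_S$. The second claim follows. ∎

**Proof of Theorem 2.** For continuous $(\mathbf W,\mathbf c,\mathbf P,\mathbf Q)$, Picard iteration gives unique continuous solutions of the Volterra equations (2) and (3). The proof of Lemma 5, with integrals in place of sums, shows that the right-hand side of (4) is bounded and Lipschitz on bounded sets in the supremum norm. So (4) has a unique maximal solution on an interval $[0,s_{\max})$, and this solution is unbounded if $s_{\max}<\infty$.

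Fix $S<s_{\max}$. Define a network parameter $\hat\Theta(s)$ by sampling:
$$
\hat\omega^l=\omega_l,\qquad(\hat W^{l,k},\hat c^{l,k})=\tau(\mathbf W,\mathbf c)(\xi_l,\xi_k),\qquad(\hat P^l,\hat Q^l)=\sqrt\tau(\mathbf P,\mathbf Q)(\xi_l).
$$
For any continuous function $h(\zeta,\xi')$, with $\zeta$ in a compact set,
$$
\sup_{\zeta,t}\Big|\tau\sum_{k\tau<t}h(\zeta,\xi_k)-\int_{t'<t}h(\zeta,\xi')\,d\nu(\xi')\Big|\to0\quad\text{in probability}.
$$
Indeed, for fixed $(\zeta,t)$ the sum has variance $O(\tau)$ and its mean is a Riemann sum. Uniform continuity and boundedness reduce the supremum to finitely many pairs. The same holds for sums over $k\tau>t$.

Apply this to the integrands of (2) and (3), with $\zeta=(s,d,\xi)$. By Gronwall's inequality, the states, adjoints and output of $\hat\Theta(s)$ are uniformly within $o(1)$ of $\mathbf x(\xi_l)$, $\mathbf y(\xi_l)$ and $\mathbf f$. The gradient with respect to each $\omega^l$ is $O(\tau)$. Therefore
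$$
\sup_{s\le S}\big\|\partial_s\hat\Theta+\nabla\mathfrak L(\hat\Theta)\big\|_L\to0\quad\text{in probability}.
$$
We have $\hat\Theta(0)=\Theta(0)$, and by Lemma 9 both curves stay in a ball whose radius is independent of $L$. Gronwall's inequality in $s$ gives $\sup_{s\le S}\|\Theta-\hat\Theta\|_L\to0$ in probability. By Lemma 5, the states and outputs converge too.

The pairs $(\xi_l,\xi_k)$ with $k<l$ become dense in $\{t'\le t\}$, so the continuous solution inherits the bound of Lemma 9. Hence $s_{\max}=\infty$. Letting $L\to\infty$ in Theorem 1 gives the bound on $\mathcal E(\mathbf f_s)$. ∎

**Proof of Theorem 3.** Let $\alpha=(\log S)^{-1/2}$, and choose $\mu$ with $\mathcal E(f_\mu)+\alpha^2m^2\le2\Phi(\alpha^2)$. At step $j<j_S$, take
$$
N=\Big\lfloor\frac{\alpha L}{1+s_j}\Big\rfloor .
$$
For large $S$, the assumption $L\ge S^2$ gives $N\ge\alpha^{-2}$.

The first $N$ layers form a network of depth $N$. By Lemma 10 and $\lambda_i\le N$, its hidden parameters are within $C(1+s_j)N\tau\le C\alpha$ of $((\omega_l)_l,0,0)$ in the norm $\|\cdot\|_N$. Lemma 5, applied at depth $N$ on a ball of fixed radius, yields
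$$
|x^l-\psi_l|\le C\alpha\qquad(l\le N).\tag{17}
$$
This constant does not depend on $S$. By (8),
$$
\mathbb E\,\mathcal E(\bar f_{\Theta_j})\le\mathcal E_*:=2\mathcal E(f_\mu)+Cm^2\alpha^2 .
$$

At step $j$ we have $|B-\bar B|_\infty\le C_2m\tau(1+s_j)/\alpha$ for a constant $C_2\ge1$. By convexity in $B$,
$$
\mathcal E(f_{\Theta_j})-\mathcal E(\bar f_{\Theta_j})\le\langle G,B-\bar B\rangle\le\frac{C_2m(1+s_j)}\alpha\,\tau|\nabla\mathfrak L(\Theta_j)|_1 .
$$
Put $\Delta_j=\mathbb E\,\mathcal E(f_{\Theta_j})-\mathcal E_*$. Then (13) gives
$$
\Delta_{j+1}\le\Big(1-\frac{\alpha\eta}{C_2m(1+s_j)}\Big)\Delta_j+C_S\eta\chi .
$$
Now $\sum_{j<j_S}\eta/(1+s_j)\ge\log S=\alpha^{-2}$. Using $e^{-x}\le2/x^2$, we obtain
$$
\Delta_{j_S}\le C\exp\Big(-\frac1{C_2m\alpha}\Big)+C_S\chi\le Cm^2\alpha^2+C_S\chi .\qquad∎
$$

**Proof of Theorem 4.** The inputs are distinct, so the Bayes risk is zero.

(i) By Theorem 1, there is a fixed $S$ such that $\mathfrak L(\Theta(S))\le1/(6M)$ with the stated probability. For $s\ge S$ we follow the homogeneity argument of Lyu and Li [30]. Put
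$$
\kappa=\log\frac1{2M\mathfrak L}>1,\qquad v=-\mathbb E_\rho[\nabla\ell\cdot f_\Theta],\qquad A=|(P,Q)|^2 .
$$
Consider a sample with label $g$, logits $f$, softmax probabilities $p_k$ and loss $\ell\le M\mathfrak L$. For $k\ne g$ we have $e^{f_k-f_g}\le e^\ell-1\le2M\mathfrak L$, so $f_g-f_k\ge\kappa$. Hence
$$
-\nabla\ell\cdot f=\sum_{k\ne g}p_k(f_g-f_k)\ge\kappa(1-e^{-\ell})\ge\kappa\ell/2 ,
$$
and $v\ge\kappa\mathfrak L/2$.

The output is 2-homogeneous in $(P,Q)$. Thus $\dot A=4v$, and $-\dot{\mathfrak L}\ge4v^2/A$ by the Cauchy–Schwarz inequality. It follows that $\dot\kappa\ge\frac\kappa2\dot A/A$, so $\kappa^2/A$ is nondecreasing. Therefore
$$
-\dot{\mathfrak L}\ge\frac{\kappa^2\mathfrak L^2}A\ge\frac{\mathfrak L^2}{A(S)} .
$$
By (7), $A(S)\le C$, and (i) follows.

(ii) By (A4), the Gram matrix of the vectors $\psi(\omega;d)$ over the $M$ inputs has a positive definite $\pi$-mean. Apply (A.2) to these matrices. With probability at least $1-CL^{-1/2}$, for all $N\ge\sqrt L/2$ and all vector-valued functions $\zeta$ on the sample,
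$$
\frac1N\sum_{l\le N}\big|\mathbb E_\rho[\zeta\psi_l^\top]\big|^2\ge\frac{\|\zeta\|^2}C .
$$
Each $|\mathbb E_\rho[\zeta\psi_l^\top]|$ is at most $C\|\zeta\|$, so their mean is at least $\|\zeta\|/C$.

The estimate (17) holds for every $\alpha\in(0,1]$, with $N=\lfloor\alpha L/(1+s_j)\rfloor$. Fix $\alpha$ so small that the last lower bound survives, with a larger $C$, when $\psi_l$ is replaced by $x^l$. Take $\zeta=f_{\Theta_j}-g$. For any fixed $S$ and all large $L$, we obtain
$$
\tau|\nabla\mathfrak L(\Theta_j)|_1\ge\tau\sum_{l\le N}|G^l|\ge\frac{c_1\sqrt{\mathfrak L_j}}{1+s_j}\qquad(j<j_S),\tag{18}
$$
where $\mathfrak L_j=\mathfrak L(\Theta_j)$ and $c_1>0$ is independent of $S$. With $a_j=c_1\eta/(1+s_j)$, inequality (13) becomes
$$
\mathfrak L_{j+1}\le\mathfrak L_j-a_j\sqrt{\mathfrak L_j}+C_S\eta^2 .
$$

Let $\vartheta=2C_S(1+S)\eta/c_1$. Whenever $\sqrt{\mathfrak L_j}\ge\vartheta$, we get $\mathfrak L_{j+1}\le\mathfrak L_j-a_j\sqrt{\mathfrak L_j}/2$, and so $\sqrt{\mathfrak L_{j+1}}\le\sqrt{\mathfrak L_j}-a_j/4$. Since $\mathfrak L_0\le C$, we can fix $S$ such that
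$$
\sum_{j<j_S}a_j\ge c_1\log S>4\sqrt{\mathfrak L_0}.
$$
Then $\mathfrak L_j<\vartheta^2$ for some $j<j_S$. Afterwards the loss can increase only from a value below $\vartheta^2$, and by at most $C_S\eta^2$. Hence $\mathfrak L_{j_S}\le\vartheta^2+C_S\eta^2\le C\eta^2$.

(iii) Give the $O(L)$ coordinates of the last layer the weight $w_i=1$, so that (5) still holds. Equation (6) holds for $l<L$, with the sum restricted to $j<L$ and with $B^l$ replaced by $J^LW^{L,l}T_3^L$. Lemmas 5 and 10 therefore remain valid. Moreover, for $\ell=\frac12|x^L-g|^2$,
$$
\nabla_{W^{L,l}}\mathfrak L=\mathbb E_\rho\big[\zeta(x^l)^\top\big](T_3^L)^\top,\qquad\zeta=(J^L)^\top(x^L-g).
$$
Up to step $j_S$, the matrices $V^L$ and $T_3^L$ stay within $C(1+S)\tau\le1/2$ of $I$ when $L$ is large. Since $\inf\phi'>0$, we get $\|\zeta\|\ge\sqrt{\mathfrak L}/C$. Thus (18) holds with $\nabla_{W^{L,l}}\mathfrak L$ in place of $G^l$, and the rest of the proof is unchanged. ∎

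The logarithmic rate in Theorem 1 comes from the borderline estimate (16). An arbitrarily mild layer-wise decay of the learning rate gives bounds that are polynomial in both time and depth.

**Corollary 11.** *Let $0<\gamma\le2$. In the gated flow, multiply the learning rate of the hidden parameters of layer $l$ by $(l/L)^\gamma$. Then, for $S\ge2$ and $L\ge S^{1+2/\gamma}$,*
$$
\mathbb E\,\mathcal E(f_{\Theta(S)})\le C_\gamma\,\Phi\Big(\frac{\log S}S\Big).
$$

*Proof.* The risk is still nonincreasing, and now $\sum_l(l\tau)^{-\gamma}\int_0^S|\dot\theta^l|^2\le C$. Take $N=\lfloor LS^{-2/\gamma}\rfloor\ge S/2$ and $r_l=|\theta^l(0)|+\int_0^S|\dot\theta^l|$. Then
$$
\sigma_N\le C(N\tau)^2+CS(N\tau)^\gamma\le C/S .
$$
Lemma 6 gives $X_N-N\le N(e^{K\sigma_N}-1)\le CN/S$ on $[0,S]$. The readout equations are unchanged, so Lemma 8 applies. Combine it with (8) and take expectations. ∎

**Remark 2.** The proofs of the flow statements in Theorems 1 and 4(i) use differentiability of $\phi$ only through (7) and the equations for $P$ and $Q$. A locally Lipschitz function definable in an o-minimal structure satisfies the energy identity along every Clarke subgradient curve [31, Lemma 5.2 and Theorem 5.8]. These statements therefore also cover ReLU networks on finite samples, for the transformations and losses of Remark 1. In that remark, homogeneity then replaces analyticity.

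## 5 Feature learning

The proofs use layers that barely move. We now check that a typical layer does move, which is the usual criterion for feature learning [32]. Let $\Theta_0$ be the initial parameter, and put
$$
\mathcal D(\Theta)=\tau\sum_l\|x^l(\Theta)-x^l(\Theta_0)\|,\qquad
\Gamma_L=\tau\,\mathbb E\sum_{k<l}\big|\nabla_{W^{l,k}}\mathfrak L(\Theta_0)\big| .
$$

**Proposition 12.** *Let $s\le1$. For the gated flow with bounded $\phi$, and for Adam with $s=s_j$, respectively,*
$$
\mathbb E\,\mathcal D(\Theta(s))\ge\frac sC\big(\Gamma_L^2-Cs\big),\qquad
\mathbb E\,\mathcal D(\Theta_j)\ge\frac sC\big(\Gamma_L-Cs-C\chi\big).
$$

*Proof.* Let $h$ be the initial gradient in the hidden parameters, and let $\Delta$ be their displacement at time $s$. By Lemmas 5, 9 and 10, the whole parameter has moved by at most $Cs$ in $\|\cdot\|_L$, and $|\Delta|_1\le CLs$. Over such a distance, each hidden partial derivative changes by at most $C\tau s$.

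Let $\tilde\Theta$ have the current hidden parameters and the initial readout. Since $|B^l(0)|\le C_0\tau$, Taylor's formula gives
$$
C\,\mathcal D\ge\mathfrak L(\Theta_0)-\mathfrak L(\tilde\Theta)\ge-\langle h,\Delta\rangle-Cs^2 .
$$
For the flow, $|h|_1\le CL$ gives $-\langle h,\Delta\rangle\ge s|h|^2-Cs^2$, and $\mathbb E|h|^2\ge\Gamma_L^2$ by the Cauchy–Schwarz inequality. For Adam, (12) and (5) give $-\mathbb E\langle h,\Delta\rangle\ge s\tau\,\mathbb E|h|_1-Cs(s+\chi)$, and $\tau\,\mathbb E|h|_1\ge\Gamma_L$. ∎

For an example, take the DenseNet with $n=q=1$, $\phi=\tanh$ and $\ell=\frac12(f-g)^2$. Let $\pi$ be uniform on a centered cube, and start from $W=0$, $c=0$ and $B^l=\tau$. By symmetry $\int\psi\,d\pi=0$, so $\mathbb E\|f_{\Theta_0}\|\to0$. The gradient formula then gives
$$
\Gamma_L\to\frac12\iint\Big|VT_3\,\mathbb E_\rho\big[g\,\phi'(UT_3d+a)\,\psi(\omega';d)\big]\Big|\,d\pi(\omega)\,d\pi(\omega').
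$$
By (A4) and $\phi'>0$, this limit is positive unless $\mathbb E[g\mid d]=0$. So, for every nonzero regression function, the features move by an amount bounded below independently of the depth, while the risk approaches the Bayes risk.

## 6 Conclusion

We proved that densely connected networks of fixed width can be trained to global optimality in the deep-layer limit, with training times independent of the depth and with features that move. This gives an algorithmic form to the stability suggested in [5]. It also shows that an integral equation arises from training itself, without a smoothness penalty. In each proof, the triangular connectivity keeps a block of early layers nearly intact, and this block shrinks slowly enough for the readout to use it.

The results have limits. With a single learning rate the general rates are logarithmic, so the depths they require are very large. The bounds measure what the early layers can approximate, and do not show an advantage over kernel methods. Two cases remain open: gradient descent without a gate, and dense weights initialized at scale $L^{-1/2}$ rather than at the scale $L^{-1}$ of [5].

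## Appendix: Two classical inequalities

Hardy's inequality states that, for $v\in L^2(0,\infty)$,
$$
\int_0^\infty\Big(\frac1s\int_0^s|v|\Big)^2ds\le4\int_0^\infty v^2 .\tag{A.1}
$$

Let $Z_N$ be the mean of the first $N$ terms of an independent, identically distributed, centered sequence in a separable Hilbert space, with norms at most $A$. Then $(Z_N)$ is a reverse martingale, and Doob's inequality gives, for $N_0\ge1$ and $u>0$,
$$
\mathbb P\Big(\sup_{N\ge N_0}\|Z_N\|^2>u\Big)\le\frac{A^2}{N_0u}.\tag{A.2}
$$
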